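# A Tight Oracle Bound for Deterministic Newton and Trust-Region-Type Methods on Monotone Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the subproblems needed to solve a normalized, solvable, monotone semidefinite linear complementarity problem of order $n$. The methods considered are deterministic and see the linear operator only through Newton systems and unconstrained regularized quadratic subproblems. For large $n$ and $\varepsilon\le n^{-C}$, with $C$ an absolute constant, a Fischer–Burmeister residual of at most $\varepsilon$ costs $\Theta(\min\{n^2,\sqrt n\ln(1/\varepsilon)\})$ subproblems in the worst case. The new part is the lower bound. It shows that path following remains optimal in this model until it costs as much as reading the whole operator.

## 1. Introduction

Let $S$ be the space of real symmetric $n\times n$ matrices, and put $N=\dim S=n(n+1)/2$. For $F:S\to S$, the semidefinite complementarity problem SDCP($F$) asks for $X\in S$ with
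$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0. \tag{1}$$
The solutions are the zeros of $\Phi_0$, where
$$\Phi_\mu(X)=X+F(X)-\big(X^2+F(X)^2+2\mu^2I\big)^{1/2}$$
is the smoothed Fischer–Burmeister function. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for operator norms, and $\Pi_L$ for the orthogonal projection onto a subspace $L$.

The trust-region-type method of [1] minimizes a regularized quadratic model of $\|\Phi_\mu\|^2$ at each iteration. It is compared there with a line search method by iteration counts and running times, and its rate is left open. We ask for the best rate that any method built from such subproblems can have.

We work with the class $\mathcal F_n$ of monotone affine maps $F(X)=MX+Q$ such that $\|M\|_2\le1$, $\|Q\|\le1$, and (1) has a solution of norm at most $1$. Let $\operatorname{cost}(n,\varepsilon)$ be the least number of subproblems with which a deterministic method reaches $\|\Phi_0(X)\|\le\varepsilon$ for every $F\in\mathcal F_n$. Here $M$ is accessible only through the subproblems defined in Section 2, and all other computation is free. Theorem 9 states that, for large $n$ and $\varepsilon\le n^{-C}$,
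$$\operatorname{cost}(n,\varepsilon)=\Theta\big(\min\{n^2,\ \sqrt n\,\ln(1/\varepsilon)\}\big). \tag{2}$$

Upper bounds of order $\sqrt n\ln(1/\varepsilon)$ are classical for interior point methods [2, 3]. Smoothing methods for (1) were developed in [4], and a smoothing Newton method with this bound was recently given for symmetric cone programs [5].

The closest lower bounds that we know concern particular families of interior point methods on linear programs [6–8]. They restrict how the iterates move, whereas (2) restricts only how information is obtained. Oracle bounds in the tradition of [9] are known for second-order methods [10] and for matrix-vector products [11]. In the first model one call reveals an affine $F$, and in the second a single linear system is already hard.

Linear programs cannot yield (2). A diagonal problem of order $n$ is completely revealed by $n$ calls, so any bound above $n$ has to use noncommuting matrices.

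Our proof uses a resisting oracle, as in [9]. Each reply uses up a bounded number of directions in $\mathbb R^n$, and these would run out after $O(n)$ calls. The main new step recycles them. After every $\sqrt n\ln n$ calls, a congruence of polynomial condition number moves all the information revealed so far into two diagonal blocks of order $\lfloor n/3\rfloor$. These blocks have room for order $n^2$ constraints. This dimension count is the one behind the rank bound of Barvinok and Pataki [12, 13].

Section 2 defines the subproblems and gives an algorithm attaining the upper bound. Section 3 constructs the hard problems. Section 4 proves (2) and a consequence for semidefinite programming, and Section 5 discusses the scope of the result.

## 2. The Subproblems and the Algorithm

A method knows $n$, $\varepsilon$ and $Q$. In one *call* it chooses one of the following subproblems and receives its solution $\Delta$ together with $M\Delta$.

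**(N) Newton system.** Choose $C\in S$ and linear maps $\mathcal A,\mathcal B$ on $S$ such that $\mathcal A\Delta+\mathcal B\Gamma=0$ implies $\langle\Delta,\Gamma\rangle\le0$. Solve
$$(\mathcal A+\mathcal BM)\Delta=C.$$

**(T) Trust-region-type subproblem.** Choose $c>0$ and a convex quadratic function $q$ on $S\times S$. Solve
$$\min_{\Delta\in S}\ \tfrac c2\|\Delta\|^2+q(\Delta,M\Delta).$$

The adjoint $M^*$ may be used in place of $M$. A singular system in (N) is reported as singular, but this never happens below. The choices and the final output may depend arbitrarily on the earlier replies.

Taking $\mathcal A$ to be the identity and $\mathcal B=0$ evaluates $M$. Newton's equation for $\Phi_\mu$ with $\mu>0$ is also of type (N), by the following standard argument (cf. [4]). Put
$$Z=(X^2+F(X)^2+2\mu^2I)^{1/2},\qquad A=Z-X,\qquad B=Z-F(X),$$
and let $L_AD=AD+DA$. The equation has $\mathcal A=L_A$ and $\mathcal B=L_B$. We have $A,B\succ0$ and $AB+BA=\Phi_\mu(X)^2+2\mu^2I$. If $L_A\Delta+L_B\Gamma=0$ and $\Delta=L_BD$, then
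$$-\langle\Delta,\Gamma\rangle=\langle L_AD,L_BD\rangle=2\operatorname{tr}(ADBD)+\langle D^2,AB+BA\rangle\ge0.$$

Subproblem (10) of [1] is (T) with the extra constraint $X+\Delta\succeq0$. It is itself a semidefinite program, and we do not count it as one call. If it is solved by a barrier method, each inner Newton step is a call of type (T), and our lower bound applies to the total number of calls.

The following short-step scheme is a variant of [2, 3]. We include it to match our normalization and claim no novelty for it.

**Algorithm 1.**

(S0) Set $X:=I$ and $t:=8\sqrt n$.

(S1) If $t\le\varepsilon^2/(50n)$, return $X$.

(S2) Set $t:=t/(1+1/(20\sqrt n))$ and solve
$$M\Delta+t(\Delta+X^{-1}\Delta X^{-1})=-F(X)-t(X-X^{-1}).$$

(S3) Set $X:=X+\Delta$ and go to (S1).

**Lemma 2.** *Let $\phi(X,Y)=X+Y-(X^2+Y^2)^{1/2}$. Then:*

(i) *$\phi(X,Y)\preceq X$ and $\phi(X,Y)\preceq Y$;*

(ii) *$\|\phi(X,Y)\|^2\le2\langle X,Y\rangle$ if $X,Y\succeq0$;*

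(iii) *$\|\phi(X,Y)-\phi(X,Y')\|\le3\|Y-Y'\|$.*

*Proof.* The square root is operator monotone, so $Z=(X^2+Y^2)^{1/2}$ dominates both $X$ and $Y$. This gives (i). For (ii), expand the square and use $\langle X,Z\rangle\ge\|X\|^2$ and $\langle Y,Z\rangle\ge\|Y\|^2$. For (iii), apply the inequality $\|(A^TA)^{1/2}-(B^TB)^{1/2}\|\le\sqrt2\|A-B\|$ of [14] to the block columns $(X;Y)$ and $(X;Y')$. ∎

**Theorem 3.** *Let $F\in\mathcal F_n$ and $0<\varepsilon\le1/2$. Algorithm 1 is well defined and returns $X$ with $\|\Phi_0(X)\|\le\varepsilon$ after $O(\sqrt n\ln(n/\varepsilon))$ calls.*

*Proof.* For $X\succ0$, let $\|D\|_X^2=\|D\|^2+\|X^{-1/2}DX^{-1/2}\|^2$. The dual norm is
$$\|R\|_X^*=\min\big\{(\|R_1\|^2+\|R_2\|^2)^{1/2}:\ R=R_1+X^{-1/2}R_2X^{-1/2}\big\}.$$
Put $\rho=\|F(X)/t+X-X^{-1}\|_X^*$. We show that $X\succ0$ and $\rho\le1/4$ at each visit to (S1). This holds initially because $\|F(I)\|\le2\sqrt n$.

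If $\rho\le1/4$, then
$$F(X)=t(Y+R_1-X),\qquad Y\succeq0,\quad\langle X,Y\rangle\le2n,\quad\|R_1\|\le\tfrac14. \tag{3}$$
Let $X^*$ be a solution with $\|X^*\|\le1$. Monotonicity gives $\langle X-X^*,F(X)\rangle\ge0$. Hence $\|X\|^2\le2n+\|X\|+\frac14(\|X\|+1)$, so $\|X\|\le3\sqrt n$ and $\|X-X^{-1}\|_X^*\le4\sqrt n$. After $t$ is reduced, we therefore have $\rho\le\frac{21}{20}\cdot\frac14+\frac15<\frac12$.

Pairing the equation in (S2) with $\Delta$ gives $\|\Delta\|_X\le1/2$. Thus $D=X^{-1/2}\Delta X^{-1/2}$ has norm at most $1/2$, and $X+\Delta\succ0$. The new residual is $-X^{-1/2}D^2(I+D)^{-1}X^{-1/2}$. Its dual norm at $X+\Delta$ is at most $\|D^2\|\le1/4$, which completes the induction.

At termination, (3) and Lemma 2 give $\|\Phi_0(X)\|\le\sqrt{4nt}+12t\sqrt n\le\varepsilon$. The number of calls follows from the update of $t$. ∎

## 3. Construction of Hard Problems

From now on $n$ exceeds a sufficiently large absolute constant.

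### 3.1. A Reformulation of the Subproblems

Fix $\delta\in(0,1)$. The hard operators have the form
$$M=\delta\,\Pi_L+\Pi_{L^\perp}, \tag{4}$$
where $L$ is an unknown subspace of $S$.

A *query* is an equation
$$HU+V=C,\qquad U,V\in S\times S, \tag{5}$$
where $C\in S\times S$ and $H$ is linear with $\langle U,HU\rangle>0$ for $U\ne0$. Equivalently, it is an affine space of pairs $(U,V)$ of dimension $2N$ whose nonzero directions satisfy $\langle U,V\rangle<0$. For every $L$, a query has exactly one solution with $U\in L\times L$ and $V\in L^\perp\times L^\perp$. We call this solution its *answer*.

**Lemma 4.** *For operators (4), each call can be simulated by one query that does not depend on $L$. The components $u=\Pi_L\Delta$ and $v=\Pi_{L^\perp}\Delta$ are entries of $U$ and $V$, respectively.*

*Proof.* We have $\Delta=u+v$ and $M\Delta=\delta u+v$.

For (N), consider all $(u,v)\in S\times S$ with $\mathcal A(u+v)+\mathcal B(\delta u+v)=C$. A nonzero solution of the homogeneous equation satisfies
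$$(1+\delta)\langle u,v\rangle\le-\delta\|u\|^2-\|v\|^2<0.$$
The kernel thus has dimension at most $N$, so the solutions form an affine space of dimension exactly $N$. Take $U=(u,z)$ and $V=(v,-z)$, with $z\in S$ free.

For (T), the objective agrees on $L\times L^\perp$ with the strictly convex quadratic
$$f(u,v)=\tfrac c2\big(\|u\|^2+\|v\|^2\big)+q(u+v,\delta u+v).$$
The optimality conditions are $\nabla_uf\in L^\perp$ and $\nabla_vf\in L$. Take $U=(u,-\nabla_vf)$ and $V=(-\nabla_uf,v)$, with $(u,v)$ ranging over $S\times S$. On directions, $\langle U,V\rangle$ is the negative of the Hessian form of $f$. ∎

A *position* is a pair $(\mathcal U,\mathcal V)$ of mutually orthogonal subspaces of $S$. A *reply* to a query is a solution of (5) such that adjoining the entries of $U$ to $\mathcal U$, and those of $V$ to $\mathcal V$, again gives a position.

We start at $(\{0\},\{0\})$. After $k$ replies, both subspaces have dimension at most $2k$. All $k$ replies are then the true answers for every $L$ with
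$$\mathcal U\subseteq L\subseteq\mathcal V^\perp. \tag{6}$$

For any invertible linear map $T$ on $S$, the substitution $(u,v)\mapsto(Tu,(T^*)^{-1}v)$ preserves positions, queries and replies. We call it a *change of coordinates*.

Our goal is to keep one positive definite matrix orthogonal to $\mathcal U$ and another orthogonal to $\mathcal V$, with controlled condition numbers.

### 3.2. One Reply

The next lemma gives a reply with large entries of both signs among a bounded number of prescribed coordinates. Step 3 of its proof adapts an idea of Knill, Laflamme and Viola [15], who compress several operators to scalars by greedy orthogonalization and a convexity argument.

**Lemma 5.** *There is an absolute constant $b$ with the following property. Let $(\mathcal U,\mathcal V)$ be a position, and let $e_1,\dots,e_b$ be orthonormal in $\mathcal E=(\mathcal U+\mathcal V)^\perp$. Every query has a reply leading to a position $(\mathcal U+\mathcal N,\mathcal V+\mathcal N')$, where $\mathcal N,\mathcal N'\subseteq\mathcal E$ have dimension at most two. Moreover, there are disjoint sets $B,B'\subseteq\{1,\dots,b\}$ such that*
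$$\|u\|^2\le4\sum_{j\in B}\langle u,e_j\rangle^2,\qquad\Big|\sum_{j\in B}\langle u,e_j\rangle\Big|\le\frac{\|u\|}{16}\qquad(u\in\mathcal N), \tag{7}$$
*and the same holds for $\mathcal N'$ and $B'$.*

*Proof.* **Step 1: reduction to $\mathcal E$.** We seek $U$ with entries in $\mathcal U+\mathcal E$ and $V$ with entries in $\mathcal V+\mathcal E$. The $\mathcal U$-component of (5) determines the $\mathcal U$-part of $U$ from its $\mathcal E$-part. The $\mathcal V$-component determines the $\mathcal V$-part of $V$. What remains is an equation of the form (5) on $\mathcal E\times\mathcal E$. Its operator is a Schur complement of $H$ and has the same positivity property.

We keep the letters $H,U,V,C$ for this reduced equation, and view pairs of vectors in $\mathcal E$ as matrices with two columns. We need a solution with $U^TV=0$. Then $\mathcal N$ and $\mathcal N'$ will be the column spaces of $U$ and $V$.

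**Step 2: a $2\times2$ shift.** Choose $0<h\le1/2$ with $\langle U,HU\rangle\ge h(\|U\|^2+\|HU\|^2)$ for all $U$. Let $\Omega$ be the set of real $2\times2$ matrices $\omega$ such that
$$\langle\alpha,\alpha\omega\rangle\ge h\big(\|\alpha\|^2+\|\alpha\omega\|^2\big)\quad\text{for all rows }\alpha. \tag{8}$$
This set is compact and convex, contains $I$, and is closed under inversion.

For $\omega\in\Omega$, let $G_\omega$ be the inverse of $U\mapsto HU+U\omega$. For a unit vector $d\in\mathcal E$, define the $2\times2$ matrix $g_\omega(d)$ by
$$\theta\,g_\omega(d)=2\,d^TG_\omega(d\theta)\quad\text{for all rows }\theta.$$

We claim that $g_\omega(d)\in\Omega$. Put $U=G_\omega(d\theta)$, $\alpha=d^TU$ and $\zeta=\theta-\alpha\omega=d^THU$. Since $\langle U,U\omega\rangle\ge\langle\alpha,\alpha\omega\rangle$,
$$\langle\alpha,\zeta\rangle\ge\langle U,HU\rangle\ge h\big(\|\alpha\|^2+\|\zeta\|^2\big).$$
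Averaging this with (8) gives $\langle\alpha,\theta/2\rangle\ge h(\|\alpha\|^2+\|\theta/2\|^2)$, which is the claim.

Set $s=15001$, $j_0=600\cdot160^2s$ and $b=s(5j_0+1)$. Split $\{1,\dots,b\}$ into *cells* of size $s$. For a cell $J$, put $\mathbf 1_J=\sum_{j\in J}e_j$. A *restriction* forbids at most $j_0$ cells and imposes at most $3000$ homogeneous linear conditions in each other cell. A unit vector is *allowed* if it is supported on one cell that is not forbidden and satisfies the conditions of that cell. Define
$$\mathcal W(\omega)=\bigcap_{\text{restrictions}}\operatorname{conv}\{g_\omega(d):d\text{ allowed}\}\subseteq\Omega.$$

Any five restrictions have a common allowed vector. By Helly's theorem in $\mathbb R^4$, $\mathcal W(\omega)$ is nonempty. It is also convex. The map $\mathcal W$ has closed graph, because $g$ is continuous and each restriction has a compact set of allowed vectors. Kakutani's theorem, applied to $\nu\mapsto\mathcal W(\nu^{-1})$, gives $\omega\in\Omega$ with $\omega^{-1}\in\mathcal W(\omega)$. Fix this $\omega$ and drop it from the subscripts.

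**Step 3: a frame.** Let $\mathcal Y_0$ be the column space of $G(C)$. Let $\mathcal Y(d)$ be the span of the columns of all $G(d\theta)$. It is spanned by four vectors, each linear in $d$.

We choose twenty sets, each of at most five unit vectors, one after another. Suppose some have been chosen. Let $\mathcal Z$ be spanned by $\mathcal Y_0$ and, for every vector $d'$ already chosen, by $d'$, $\mathcal Y(d')$ and the vector $\mathbf 1_{J'}$ of its cell. Then $\dim\mathcal Z<600$.

Forbid each cell $J$ with $\|\Pi_{\mathcal Z}\mathbf 1_J\|>1/160$. This includes all cells already used. At most $j_0$ cells are forbidden, since $\sum_J\|\Pi_{\mathcal Z}\mathbf 1_J\|^2\le600s$. In each other cell $J$, require both $d$ and $\mathcal Y(d)$ to be orthogonal to $\mathcal Z+\mathbb R\mathbf 1_J$. This is a restriction. By Carathéodory's theorem, $\omega^{-1}$ is a convex combination of the values of $g$ at five or fewer allowed vectors. These vectors form the next set.

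The colorful Carathéodory theorem [16] says that a point lying in the convex hull of each of five subsets of $\mathbb R^4$ lies in the convex hull of five points, one from each subset. Apply it to each of the four consecutive groups of five sets. We obtain $d_1,\dots,d_{20}$, one from each set, in distinct cells $J_1,\dots,J_{20}$. Within each group there are convex weights $\gamma_i$ with $\sum\gamma_ig(d_i)=\omega^{-1}$.

Let $f_1,\dots,f_4$ be the four group sums $\sum\sqrt{\gamma_i}\,d_i$. They are orthonormal. Since $d_i\perp\mathcal Y_0$, and $d_i\perp\mathcal Y(d_j)$ for $i\ne j$,
$$f_i^TG(C)=0,\qquad 2f_i^TG(f_j\theta)=\begin{cases}\theta\omega^{-1},&i=j,\\0,&i\ne j.\end{cases} \tag{9}$$
Put $E_1=(f_1,f_2)$, $E_2=(f_3,f_4)$ and $E=(E_1+E_2)/\sqrt2$. Let $B=J_1\cup\dots\cup J_{10}$ and $B'=J_{11}\cup\dots\cup J_{20}$.

**Step 4: the reply.** For a $2\times2$ matrix $A$, set
$$U=G(C+2EA\omega),\qquad V=(U-2EA)\omega.$$
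Then $HU+V=C$. By (9), $E_1^TU=E_2^TU=A/\sqrt2$. Hence $U=EA+U_\perp$ with $E^TU_\perp=0$, and
$$U^TV=(U_\perp^TU_\perp-A^TA)\,\omega.$$

On matrices with two columns, use the norm $|A|=(\operatorname{tr}A^TA\omega)^{1/2}$. If $C$ is replaced by $0$ and $A\neq0$, then $|U_\perp|^2-|A|^2=-\langle U,HU\rangle<0$. So the affine map $A\mapsto U_\perp$ is a strict contraction for this norm. The continuous map $A\mapsto(U_\perp^TU_\perp)^{1/2}$ therefore sends a large ball into itself. At a Brouwer fixed point we have $U^TV=0$.

To check (7), let $u=Ux$ and $v=V\omega^{-1}x=u-2EAx$. Then
$$\|u\|=\|v\|=\sqrt2\,\|Ax\|=2\|E_1^Tu\|=2\|E_2^Tv\|,$$
which gives the first inequality on both sides.

Next, $u=y_0+y_1+\dots+y_{20}$ with mutually orthogonal terms $y_0\in\mathcal Y_0$ and $y_j\in\mathcal Y(d_j)$. The vector $\mathbf 1_{J_i}$ is orthogonal to $y_j$ for $j\ge i$. Its projection onto the span of the earlier terms has norm at most $1/160$. It is also orthogonal to the columns of $E$. Thus
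$$|\langle\mathbf 1_{J_i},v\rangle|=|\langle\mathbf 1_{J_i},u\rangle|\le\|u\|/160.$$
Summing over ten cells gives the second inequality. ∎

### 3.3. One Round of Replies

Let $r=\lfloor n/3\rfloor$. Fix orthogonal projections $P,P'$ of rank $r$ on $\mathbb R^n$ with $PP'=0$, and let $R=\ker(P+P')$. Define
$$\ell=\lceil\sqrt n\ln n\rceil,\qquad\vartheta=1+\frac{150b}{\sqrt n},\qquad K_0=\max\{n,2\ell\vartheta^\ell\},$$
$$\lambda=K_0^4,\qquad K=K_0^6,\qquad\eta=K^{-9}.$$
Note that $n\le K\le n^{O(1)}$. We call a position *stored* if
$$\operatorname{tr}(PuP)=0,\qquad\|u-PuP\|\le\eta\|u\|\qquad(u\in\mathcal U), \tag{10}$$
and the same holds for $\mathcal V$ and $P'$. The initial position is stored.

**Lemma 6.** *From a stored position $(\mathcal U,\mathcal V)$, one can reply to any $\ell$ adaptively chosen queries so as to reach a position $(\mathcal U+\mathcal N,\mathcal V+\mathcal N')$ with the following properties. The spaces $\mathcal N,\mathcal N'$ have dimension at most $2\ell$. There are matrices $0\preceq W,W'\preceq KI$ of rank at most $r$, with mutually orthogonal ranges in $R$, such that*
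$$\langle u,W\rangle=0,\qquad\|u\|\le K\|W^{1/2}uW^{1/2}\|\qquad(u\in\mathcal N), \tag{11}$$
*and the same holds for $\mathcal N'$ and $W'$.*

*Proof.* At step $a=1,\dots,\ell$ we choose $b$ orthonormal *candidates* $w\in R$, orthogonal to all earlier candidates. The reply will determine spaces $\mathcal N_a,\mathcal N_a'$ of dimension at most two, and disjoint sets $B_a,B_a'$ of these candidates. We write the estimates for the $\mathcal U$ side. Those for the $\mathcal V$ side are symmetric.

Put $u_{[a]}=(w^Tuw)_{w\in B_a}$, and let $u_{[<a]}$ be the concatenation of $u_{[1]},\dots,u_{[a-1]}$. Define a self-adjoint map $T_a$ on $S$ as follows. For $i<a$, it multiplies $ww^T$ by $\lambda$ if $w\in B_i$, and by $1/\lambda$ if $w\in B_i'$. It fixes the orthogonal complement of these matrices. On the $\mathcal V$ side its role is played by $T_a^{-1}$.

We maintain the following estimates for $u\in\mathcal N_a$:
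$$\|T_au\|\le3\|u_{[a]}\|,\qquad|\mathbf 1^Tu_{[a]}|\le\tfrac14\|u_{[a]}\|, \tag{12}$$
$$|w^Tuw|\le18n^{-1/2}\|u_{[a]}\|\quad\text{for every candidate $w$ chosen after step $a$}. \tag{13}$$
In particular, (12) gives
$$\|u_{[<a]}\|\le3\lambda^{-1}\|u_{[a]}\|,\qquad\|PuP\|\le3\|u_{[a]}\|,\qquad\|u\|\le3\lambda\|u_{[a]}\|. \tag{14}$$

**Step 1: sums of replies.** Suppose the steps before $a$ are complete, where $a\le\ell+1$. Let $\bar u=\sum_{i<a}u_i$ with $u_i\in\mathcal N_i$. Put $x_i=\|(u_i)_{[i]}\|$ and $\xi=\sum_{i<a}x_i$. By (13) and (14),
$$x_j\le\|\bar u_{[<a]}\|+3\xi/\lambda+18\sqrt{b/n}\,\sum_{i<j}x_i.$$
Induction gives $x_j\le\vartheta^{j}(\|\bar u_{[<a]}\|+3\xi/\lambda)$. Summing, and using $\ell\vartheta^\ell\le K_0/2$, we obtain
$$\xi\le K_0\|\bar u_{[<a]}\|. \tag{15}$$

**Step 2: the candidates.** The unused part of $R$ has dimension $d\ge n/4$. Let $w$ be uniform on its unit sphere, and let $y\in S$ have norm one. Then $w^Tyw$ has mean at most $d^{-1/2}$ in absolute value, and variance at most $2/d^2$. By Chebyshev's inequality, $|w^Tyw|\le4/\sqrt n$ except with probability at most $8/n$.

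Apply this to the $b$ vectors of a random orthonormal frame, and to orthonormal bases of $T_i\mathcal N_i$ and $T_i^{-1}\mathcal N_i'$ for all $i<a$. The total failure probability is at most $32b\ell/n<1$. Choose a frame with no failure. Since $T_i$ fixes $ww^T$ for a new candidate $w$, (12) gives (13) for the new candidates.

**Step 3: the reply.** Change coordinates by $T_a$. We first show that each new $ww^T$ is almost orthogonal to the transformed position.

Let $u=u_0+\bar u$, with $u_0\in\mathcal U$ and $\bar u$ as in Step 1, and suppose $\|T_au\|=1$. Then $\|u_{[<a]}\|\le1/\lambda$ and $\|PuP\|\le1$. From (10), (14) and (15),
$$\xi\le K_0\big(1/\lambda+\eta\|u_0\|\big),\qquad\|u_0\|\le2\|Pu_0P\|\le2+6\xi.$$
Hence $\xi\le6K_0^{-3}$ and $\|u_0\|\le3$. By (10) and (13),
$$|\langle ww^T,T_au\rangle|=|w^Tuw|\le3\eta+18\xi=o(1)$$
as $n\to\infty$. The same holds on the $\mathcal V$ side.

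By projection and Gram–Schmidt, the orthogonal complement of the transformed position contains orthonormal $e_1,\dots,e_b$ within $o(1)$ of the $b$ matrices $ww^T$. Apply Lemma 5 to these vectors and undo the change of coordinates. Since $2<3$ and $3/16<1/4$, (7) gives (12) for large $n$. This completes step $a$.

**Step 4: the matrix $W$.** Let $\mathcal N=\sum_a\mathcal N_a$. Working backwards from $a=\ell$, we construct vectors $s_a\in\mathbb R^{B_a}$ with entries in $[\frac12\vartheta^{\ell-a},\frac32\vartheta^{\ell-a}]$ such that
$$\sum_{i\ge a}\langle s_i,u_{[i]}\rangle=0\qquad(u\in\mathcal N_a). \tag{16}$$
With the trial value $s_a=\vartheta^{\ell-a}\mathbf 1$, estimates (12) and (13) bound the absolute value of the left side by
$$\Big(\frac14+\frac{27b}{\sqrt n\,(\vartheta-1)}\Big)\vartheta^{\ell-a}\|u_{[a]}\|\le\tfrac12\vartheta^{\ell-a}\|u_{[a]}\|.$$
The map $u\mapsto u_{[a]}$ is injective on $\mathcal N_a$. So a correction of $s_a$ of norm at most $\frac12\vartheta^{\ell-a}$ achieves (16).

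Let $s$ be the concatenation of the $s_a$, and write $u_*=u_{[<\ell+1]}$. Then $\|s\|\le\sqrt nK_0$. By (14)–(16), every $u\in\mathcal N$ satisfies
$$|\langle s,u_*\rangle|\le3\sqrt nK_0^2\lambda^{-1}\|u_*\|\le\tfrac14\|u_*\|.$$
Subtract from $s$ its projection onto $\{u_*:u\in\mathcal N\}$. The resulting vector $\bar s$ has entries in $[1/4,2K_0]$.

Take $W=4\sum_a\sum_{w\in B_a}\bar s_w\,ww^T$. Then $W\perp\mathcal N$, its rank is at most $b\ell\le r$, and its nonzero eigenvalues lie in $[1,K]$. By (14) and (15),
$$\|u\|\le3\lambda K_0\|u_*\|\le K\|W^{1/2}uW^{1/2}\|\qquad(u\in\mathcal N).$$
The matrix $W'$ is built in the same way from the sets $B_a'$, so its range is orthogonal to that of $W$. ∎

### 3.4. Recycling the Directions

We now return to a stored position with the same $P$ and $P'$, so that all of $R$ can be used again.

**Lemma 7.** *In Lemma 6, suppose that $\dim\mathcal U$ and $\dim\mathcal V$ are at most $n^2/2000$. Then there is an invertible $n\times n$ matrix $G$ with $\|G\|_2,\|G^{-1}\|_2\le K^{22}$ such that*
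$$\big(G^T(\mathcal U+\mathcal N)G,\ \ G^{-1}(\mathcal V+\mathcal N')G^{-T}\big)$$
*is a stored position.*

*Proof.* **Step 1: a rotation.** Let $S_0$ be the space of traceless symmetric matrices supported on the range of $P$. Choose a partial isometry $\iota=\iota P$ whose range is the range of $W$. By (10) and (11), the spaces
$$\mathcal X=P\,\mathcal UP,\qquad\mathcal Y=\iota^TW^{1/2}\mathcal NW^{1/2}\iota$$
lie in $S_0$. Also $\dim\mathcal X\le\frac1{64}\dim S_0$ and $\dim\mathcal Y\le2\ell$.

Let $O$ be a Haar random rotation of the range of $P$. For a unit $y\in\mathcal Y$, put $f(O)=\|\Pi_{\mathcal X}(O^TyO)\|$. The group $SO(r)$ acts irreducibly on $S_0$, so $\mathbb Ef^2=\dim\mathcal X/\dim S_0$ and $\mathbb Ef\le1/8$.

The function $f$ is $2$-Lipschitz in the Frobenius norm. Such a function on $SO(r)$ satisfies $\Pr(f>\mathbb Ef+t)\le e^{-c_0rt^2}$ for $r\ge3$, with an absolute constant $c_0>0$ [17, Theorem 5.17].

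The unit sphere of $\mathcal Y$ has a $\frac12$-net of size at most $5^{2\ell}=e^{o(r)}$. Hence some $O$ gives $f\le1/4$ for every $y$ in the net. For this $O$ we have $\|\Pi_{\mathcal X}(O^TyO)\|\le\frac12\|y\|$ on all of $\mathcal Y$, and therefore
$$\|x+O^TyO\|\ge\tfrac12\big(\|x\|+\|y\|\big)\qquad(x\in\mathcal X,\ y\in\mathcal Y). \tag{17}$$

**Step 2: a shear.** Put $Z=K^3W^{1/2}\iota O$. Then $ZP=Z$, $PZ=0$ and $\|Z\|_2\le K^{7/2}$. For $u=u_0+u_1$ with $u_0\in\mathcal U$ and $u_1\in\mathcal N$, define
$$\hat u=(P+Z)^Tu(P+Z),\qquad\tilde u=Pu_0P+Z^Tu_1Z.$$
The matrix $\tilde u$ is traceless. From (10), (11) and (17),
$$\|\tilde u\|\ge\tfrac14\|u_0\|+\tfrac12K^5\|u_1\|.$$
On the other hand,
$$\|\hat u-\tilde u\|\le(1+K^7)\eta\|u_0\|+(1+2K^{7/2})\|u_1\|\le\|\tilde u\|/n.$$
Consequently
$$\|\hat u\|\ge\|u\|/8,\qquad|\operatorname{tr}\hat u|\le\|\hat u\|/2. \tag{18}$$

Let $J$ be $P$ minus its projection onto the space of all $\hat u$. By (18), the eigenvalues of $J$ on the range of $P$ lie in $[1/2,3/2]$. Define
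$$G_1=(I+Z)(J^{1/2}+I-P).$$
Then $PG_1^TuG_1P=J^{1/2}\hat uJ^{1/2}$. This matrix is traceless and has norm at least $\|u\|/16$. Since $Z^2=0$, both $G_1$ and $G_1^{-1}$ have operator norm at most $K^4$. Moreover, $G_1$ preserves $\operatorname{ran}P\oplus\operatorname{ran}W$ and is the identity on the orthogonal complement.

Construct $G_2$ in the same way from $\mathcal V,\mathcal N',P',W'$. It acts on $\operatorname{ran}P'\oplus\operatorname{ran}W'$, which is orthogonal to the previous space. So $G_0=G_1G_2^{-T}$ satisfies
$$G_0P=G_1P,\qquad G_0^{-T}P'=G_2P',\qquad\|G_0\|_2,\ \|G_0^{-1}\|_2\le K^4.$$

**Step 3: a dilation.** Let $\tau=K^{18}$ and
$$G=G_0\big(\tau P+\tau^{-1}P'+I-P-P'\big).$$
For $u\in\mathcal U+\mathcal N$, the block $PG^TuGP$ is traceless and has norm at least $\tau^2\|u\|/16$. The rest of $G^TuG$ has norm at most $\tau K^8\|u\|$. The ratio is at most $16K^{-10}\le\eta$, which proves (10). The same computation with $G^{-T}$ and $P'$ treats $\mathcal V+\mathcal N'$. ∎

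## 4. Complexity Analysis

Repeating the rounds gives the positive definite matrices that we were seeking.

**Theorem 8.** *There is an absolute constant $C_1$ such that the following holds for large $n$ and $1\le k\le n^2/4000$. One can reply to any $k$ adaptively chosen queries so that the final position admits matrices $\Xi\perp\mathcal U$ and $\Xi'\perp\mathcal V$ with*
$$I\preceq\Xi,\Xi'\preceq\chi I,\qquad\chi=n^{C_1}\exp(C_1k/\sqrt n).$$

*Proof.* Play $j=\lceil k/\ell\rceil$ rounds, filling up the last one with arbitrary queries. In each round, reply by Lemma 6 and then change coordinates by the congruence of Lemma 7. At the start of every round the position is stored, and its dimensions are at most $2k\le n^2/2000$. So both lemmas apply.

Let $G$ be the product of the $j$ congruence matrices. Then $\|G\|_2,\|G^{-1}\|_2\le K^{22j}$. By (10), every $u\in G^T\mathcal UG$ satisfies $|\operatorname{tr}u|\le\sqrt n\,\eta\|u\|\le\|u\|/2$. Hence $J=I-\Pi_{G^T\mathcal UG}I$ has eigenvalues in $[1/2,3/2]$.

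The matrix $GJG^T$ is positive definite and orthogonal to $\mathcal U$, with condition number at most $3K^{88j}$. Since $K\le n^{O(1)}$ and $j\ln n\le\ln n+k/\sqrt n$, a multiple of it serves as $\Xi$. The matrix $\Xi'$ is obtained likewise. Discarding the extra queries only makes $\mathcal U$ and $\mathcal V$ smaller. ∎

**Theorem 9.** *There are absolute constants $c,C>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\varepsilon\le n^{-C}$, deterministic methods that access $M$ only through calls (N) and (T) satisfy*
$$c\min\{n^2,\sqrt n\ln(1/\varepsilon)\}\ \le\ \operatorname{cost}(n,\varepsilon)\ \le\ C\min\{n^2,\sqrt n\ln(1/\varepsilon)\}.$$
*The lower bound holds even if the method is told that $Q=-2\varepsilon I$ and that $M$ is self-adjoint with spectrum in $\{2\sqrt n\,\varepsilon,\,1\}$.*

*Proof.* For the upper bound, either run Algorithm 1, or determine $M$ by $N$ evaluations and then run it with no further calls.

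For the lower bound, take $C\ge4C_1+2$ and set
$$\delta=2\sqrt n\,\varepsilon,\qquad Q=-2\varepsilon I,\qquad k=\Big\lfloor\min\Big\{\frac{n^2}{4000},\ \frac{\sqrt n\ln(1/\varepsilon)}{4C_1}\Big\}\Big\rfloor.$$
The number $\chi$ of Theorem 8 then satisfies
$$2\delta\chi^2\le4n^{2C_1+1/2}\varepsilon^{1/2}<1. \tag{19}$$

For every $M$ of the form (4), the map $F(X)=MX+Q$ is strongly monotone, so (1) has a solution $X^*$. This solution satisfies
$$\delta\|X^*\|^2\le\langle X^*,MX^*\rangle=2\varepsilon\operatorname{tr}X^*\le\delta\|X^*\|.$$
Thus $F\in\mathcal F_n$.

Suppose a method solves all these problems with fewer than $k$ calls. Add one call that evaluates $M$ at its output $X$. Translate the calls by Lemma 4, reply by Theorem 8, and choose any $L$ satisfying (6). Since the method is deterministic, this is its actual run on the resulting problem. By the last call,
$$X=u+v,\qquad F(X)=\delta u+v-2\varepsilon I,\qquad u\in\mathcal U,\quad v\in\mathcal V.$$

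Since $\|\Phi_0(X)\|\le\varepsilon$, Lemma 2(i) gives $X\succeq-\varepsilon I$ and $F(X)\succeq-\varepsilon I$. Hence
$$A:=\delta u+v\succeq\varepsilon I,\qquad B:=X+A=(1+\delta)u+2v\succeq0.$$
Using $\Xi\perp u$ and $\Xi'\perp v$, we get
$$\operatorname{tr}B\le\langle\Xi,B\rangle=2\langle\Xi,A\rangle\le2\chi\operatorname{tr}A,$$
$$\operatorname{tr}A\le\langle\Xi',A\rangle=\frac{\delta}{1+\delta}\langle\Xi',B\rangle\le\delta\chi\operatorname{tr}B.$$
As $\operatorname{tr}A>0$, these inequalities contradict (19). ∎

In particular, order $n^2$ calls are necessary once $\varepsilon\le\exp(-n^{3/2})$. No method in the model therefore has a worst-case bound of the form $n^{2-\gamma}(\ln\ln(1/\varepsilon))^{O(1)}$ with fixed $\gamma>0$, whatever its local rate of convergence.

Theorem 8 also applies to semidefinite programming with a prescribed number of constraints. Observe that a projection onto $L$ or $L^\perp$ in any inner product is a query.

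**Corollary 10.** *There are absolute constants $c,C>0$ such that the following holds for large $n$, $1\le m<N$ and $\kappa\ge n^C$. Let $L\subset S$ be an unknown subspace of codimension $m$ that contains a matrix between $I$ and $\kappa I$. Any deterministic method that accesses $L$ only through queries (5), and always finds a nonzero positive semidefinite matrix in $L$, needs at least*
$$k=\big\lfloor c\min\{m,\ N-m,\ \sqrt n\ln\kappa\}\big\rfloor$$
*queries in the worst case.*

*Proof.* We may assume $k\ge1$. For small $c$ and large $C$, Theorem 8 applies with $\chi\le\kappa$, and $2k\le m\le N-2k-1$.

Suppose the method uses fewer than $k$ queries. Add one that splits its output as $X=u+v$, and reply by Theorem 8. Choose $L$ of codimension $m$ with $\mathcal U+\mathbb R\Xi'\subseteq L\subseteq\mathcal V^\perp$. This $L$ is admissible and agrees with all replies.

If $X\in L$, then $v=0$ and $\langle\Xi,X\rangle=0$. Since $\Xi\succ0$, the matrix $X$ cannot be both nonzero and positive semidefinite. ∎

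## 5. Conclusion

For large $n$ and $\varepsilon\le n^{-C}$, we have determined up to a constant factor how many Newton systems or regularized quadratic subproblems a deterministic method needs on $\mathcal F_n$. No choice of smoothing function, scaling or regularization rule within the model improves this order. The ceiling of $n$ calls for linear complementarity problems is replaced by a ceiling of order $n^2$, and that ceiling is attained.

The theorem counts calls and says nothing about running time when the entries of $M$ can be read directly. The hard instances are ill-conditioned, and the constants are very large. The replies depend on the queries, so the proof does not cover randomized methods. We leave open whether (2) holds for them.
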